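# Approximation algorithms with optimal accuracy exponent for finding useful disjunctions of categorical predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of $F(l_1(\mathbf x),l_2(\mathbf x))$ over $\mathbf x\in\{0,1\}^n$, where $l_1,l_2$ are linear, and $F$ is smooth and monotone in its second argument. Boros and Menkov reached additive error $\epsilon$ in $O(n\log n+2^{N}n)$ operations, where $N=2+C/\sqrt\epsilon$ and $C$ is a parameter of the instance. Under the same assumptions, we give a deterministic algorithm that needs $O(n\log n)+\tilde O(\min\{n^{7/4}N^{3/2},N^3\})$ operations and $O(N^{3/2})$ values of $F$.

We also prove that every algorithm needs $\Omega(N^{3/2})$ values of $F$, even when $n=O(\log N)$. The best possible exponent of $1/\epsilon$ is therefore exactly $3/4$. It becomes $1$ if monotonicity is dropped. For a product of two linear functions it is $1/2$, where optimality assumes the Strong Exponential Time Hypothesis.

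## 1 Introduction

Rule based learning methods work with binary features, so an attribute with many unordered values has to be converted before they can use it. A natural conversion selects some of the values and asks whether a record takes one of them. Boros and Menkov [4] formulated the search for the most informative such disjunction as an optimization problem.

Suppose that the attribute has $n$ values, and that the $i$th occurs in a fraction $a_i$ of the positive examples and a fraction $b_i$ of the negative ones. The disjunction encoded by $\mathbf x\in\{0,1\}^n$ then holds on the fractions

$$l_1(\mathbf x)=a_0+\sum_{i=1}^n a_ix_i\qquad\text{and}\qquad l_2(\mathbf x)=b_0+\sum_{i=1}^n b_ix_i$$

of the two classes, where $a_0=b_0=0$. If a function $F$ of these fractions rates its quality, we arrive at the problem

$$\max_{\mathbf x\in\{0,1\}^n}F(l_1(\mathbf x),l_2(\mathbf x)).\tag{1}$$

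As in [4], we allow arbitrary real coefficients. The problem is NP-hard already for $F(X,Y)=XY$ [10]. We call $\mathbf x$ *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum, and we ask how fast the cost of finding such a vector must grow as $\epsilon\to0$.

## 2 Main Results

Put $A=\sum_{i=1}^n|a_i|$, $B=\sum_{i=1}^n|b_i|$ and $\Omega=\{(l_1(\mathbf x),l_2(\mathbf x))\mid \mathbf x\in[0,1]^n\}$. We use the two conditions of [4].

**(M)** Each function $Y\mapsto F(X,Y)$ is monotone, in a direction that may depend on $X$.

**(S)** At every point of $\Omega$, the function $F$ is twice differentiable and its second partial derivatives are bounded in absolute value by a given constant $K$.

Set $C=(A+B)\sqrt{K/8}$ and $N=2+C/\sqrt\epsilon$. Arithmetic operations, comparisons, square roots and evaluations of $F$ have unit cost. The notation $\tilde O$ hides a fixed power of $\log N$.

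Theorem 2 of [4] finds an $\epsilon$-optimal vector in $O(n\log n+2^Nn)$ time. A merely polynomial dependence on $1/\epsilon$ is routine once first derivatives are controlled. Indeed, if $F$ is $\Lambda$-Lipschitz in $X$, one can round the $a_i$ as in [11] and run the exact algorithm of [4], which takes $O(n+n^2\Lambda A/\epsilon)$ time.

Related schemes with relative error are known for objectives monotone in all arguments [13]. For knapsack with a slightly relaxed capacity, the best bound we know of is $\tilde O(n+\epsilon^{-3/2})$ [7, 8]. These methods resolve a linear function to a precision proportional to $\epsilon$, and their tables have order $1/\epsilon$ entries or more. In Sections 3–5 we get below that size, with no assumption on the first derivatives.

**Theorem 1** *Under (M) and (S), an $\epsilon$-optimal vector can be found deterministically in time*

$$O(n\log n)+\tilde O\big(\min\{n^{7/4}N^{3/2},\,N^3\}\big),$$

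*using $O(N^{3/2})$ evaluations of $F$.*

The same method works without monotonicity, at a higher cost.

**Theorem 2** *Under (S) alone, an $\epsilon$-optimal vector can be found deterministically in time $O(n\log n)+\tilde O(\min\{n^2N^2,N^4\})$, using $O(N^2)$ evaluations of $F$.*

Section 6 treats the product, for which [4] has a separate bound, exponential in $\sqrt{AB/\epsilon}$.

**Theorem 3** *Let $F(X,Y)=XY$, and in this case set $N=2+\sqrt{AB/\epsilon}$. An $\epsilon$-optimal vector can be found deterministically in time $O(n\log n)+\tilde O(\min\{n^{3/2}N,N^2\})$.*

In predicate selection we have $A=B=1$. The fraction of positive–negative pairs that a predicate separates is $X+Y-2XY=\frac12+(2X-1)(\frac12-Y)$. Hence Theorems 1 and 3 give the following.

**Corollary 1** *For a fixed measure $F$ satisfying (M) and (S), an $\epsilon$-optimal disjunction can be found in time $O(n\log n)+\tilde O(\min\{n^{7/4}\epsilon^{-3/4},\epsilon^{-3/2}\})$. For the fraction of separated pairs, time $O(n\log n)+\tilde O(\min\{n^{3/2}\epsilon^{-1/2},\epsilon^{-1}\})$ suffices.*

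In Section 7 we show that the exponents $3/2$, $2$ and $1$ of $N$ cannot be lowered.

**Theorem 4** *Any algorithm that accesses $F$ through evaluations, and finds an $\epsilon$-optimal vector with probability at least $2/3$ under (M) and (S), needs $\Omega(N^{3/2})$ evaluations in the worst case. Under (S) alone it needs $\Omega(N^2)$. Both bounds hold already for $n=O(\log N)$.*

*For $F(X,Y)=XY$, time $n^{O(1)}N^{1-\nu}$ with $\nu>0$ is impossible unless the Strong Exponential Time Hypothesis (SETH) fails.*

Thus the number of evaluations in Theorem 1 is optimal up to a constant factor, and so is the exponent of $N$ among running times polynomial in $n$. We do not claim that the powers of $n$, or the second terms of the minima, are optimal. In particular, we leave open whether $O(n\log n)+\tilde O(N^{3/2})$ time can be achieved.

Several of our tools are classical. We trim the states of a dynamic program [11], keep extreme points in each bucket [12], and merge partial solutions along a tree (see e.g. [6]). Selecting nearest neighbors of grid points goes back to Dudley [9] and to Bronshteyn and Ivanov [5]. It underlies the theory of $\epsilon$-kernels [2, 3], which already gives summaries of size $O(N^2)$ for smooth functions with bounded gradient.

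The main new step is the reduction to $O(N^{3/2})$. Where the gradient is large, a sparse family of grid lines suffices. Where it is small, monotonicity takes over. The matching lower bound hides a bump, as in [14], at a gradient size where these two cases meet.

## 3 Normalizing the problem

Write $v_i=(a_i,b_i)$, and call $r_i=|a_i|+|b_i|$ the *length* of $v_i$. Variables with $v_i=0$ are always deleted. The norm $\|\cdot\|$ is Euclidean. For $I\subseteq\{1,\dots,n\}$, let $\Delta_I$ be the set of subset sums of the vectors $v_i$, $i\in I$, and let $\Omega_I=\{\sum_{i\in I}x_iv_i\mid 0\le x_i\le1\}$.

Let $P$ be a convex polygon, possibly degenerate. A *section* of $P$ is its intersection with a vertical line. We call $f$ *regular* on $P$ if $\|\nabla f\|\le1$ on $P$ and $\nabla f$ is 2-Lipschitz on $P$. The Lipschitz condition gives

$$|f(y)-f(z)-\nabla f(z)\cdot(y-z)|\le\|y-z\|^2\qquad(y,z\in P).\tag{2}$$

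We distinguish three nested classes, labelled by the exponent $\rho$ they will lead to.

- Every regular function has *type $2$*.
- It has *type $3/2$* if on each section either $f_Y\ge0$ throughout or $f_Y\le0$ throughout.
- It has *type $1$* if $f_Y\ge1/8$ on $P$.

Types are preserved by translation and by restriction to a smaller polygon. An instance is *normal of type $\rho$* if $v_0=0$, $\sum_{i\ge1}r_i\le1$, and $F$ has type $\rho$ on $\Omega$.

Given an instance satisfying (S), divide $v_1,\dots,v_n$ by $A+B$ and pass to the function

$$z\mapsto F(v_0+(A+B)z)/(8C^2).\tag{3}$$

Now $v_0=0$ and $\sum r_i\le1$. The second partial derivatives are bounded by $1$, so the gradient is 2-Lipschitz on $\Omega$. It may still be very large, and we first estimate it.

Suppose that $v_i,v_j$ are independent, and put $\tau=|\det(v_i,v_j)|/2$. By (2), the quotient $(F(\tau v_i)-F(0))/\tau$ is within $\tau$ of $\nabla F(0)\cdot v_i$, and likewise for $j$. The inverse of the matrix $(v_i,v_j)$ has norm at most $1/(2\tau)$. Solving two linear equations therefore gives $p$ with $\|p-\nabla F(0)\|\le1$.

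If instead all $v_i$ are parallel to a unit vector $e$, replace them by $(e\cdot v_i,0)$ and replace $F$ by $(X,Y)\mapsto F(Xe)$. This preserves our assumptions and makes $F_Y=0$, so one difference quotient gives such a $p$.

Since $\Omega$ has diameter at most $1$, in both cases

$$\|\nabla F(z)-p\|\le3\qquad(z\in\Omega).\tag{4}$$

**Lemma 1** *Suppose that $v_0=0$, $\sum r_i\le1$, $\nabla F$ is 2-Lipschitz on $\Omega$, and a vector $p$ satisfying (4) is known. In $O(n)$ time we can fix some variables at their optimal values and rewrite the remaining problem, with its objective divided by $16$, as a normal instance. This instance has type $3/2$ if (M) holds, and type $1$ if $\|p\|>6$.*

**Proof.** If $\|p\|\le6$, then $F/16$ is regular, and (M) implies type $3/2$.

Let $\|p\|>6$. If $|p\cdot v_i|>3\|v_i\|$, then $\nabla F\cdot v_i$ has the sign of $p\cdot v_i$ throughout $\Omega$. This determines $x_i$ in every optimal solution. Fix all such variables, and let $z_0$ be their contribution.

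Take a unit vector $e\perp p$. Replace each remaining $v_i$ by $\frac14(e\cdot v_i,\,p\cdot v_i)$, which has length at most $\|v_i\|\le r_i$. Replace $F$ by

$$G(X,Y)=\tfrac1{16}F\big(z_0+4Xe+4Yp/\|p\|^2\big).$$

This divides the value of each solution by $16$. The linear map inside $F$ has norm $4$, so $\nabla G$ is 2-Lipschitz. By (4), $|G_X|\le3/4$ and $1/8\le G_Y\le3/8$. Hence $G$ has type $1$, and thus also type $3/2$. □

Complementing variables and translating, we may assume that all $a_i\ge0$. Then

$$v_i=r_i\,u(\theta_i),\qquad\text{where }\theta_i=b_i/r_i\in[-1,1]\text{ and }u(\theta)=(1-|\theta|,\theta).$$

Note that $\|u(\theta)\|\ge1/\sqrt2$ and $\|u(\theta)-u(\theta')\|\le\sqrt2\,|\theta-\theta'|$. We sort the variables so that $\theta_1\le\dots\le\theta_n$.

The next lemma refines the distinction between large and small coefficients made in [4].

**Lemma 2** *Consider a sorted normal instance and $0<\delta\le1/2$. In $O(n)$ time, without evaluating $F$, we can partition the variables into at most $5/\delta$ groups so that requiring equal values within each group lowers the optimum by at most $5\delta^2$.*

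**Proof.** Each vector with $r_i>\delta$ forms its own group. Scan the other, *short*, vectors in order. Close the current group when its total length reaches $\delta$, or when the next $\theta_i$ exceeds its first one by more than $\delta$. In all there are at most $1/\delta+(1/\delta+2/\delta+1)\le5/\delta$ groups. Each group of short vectors has total length at most $2\delta$.

Let $Z$ be the polygon $\Omega_I$ of the short vectors, and let $Z'\subseteq Z$ be the corresponding polygon of their group sums. A generic linear functional changes sign once along $u(\theta)$. Therefore every vertex of $Z$ is the sum of an initial or final segment of the short vectors (cf. [10]).

Such a segment splits at most one group $G$. Suppose that it contains the part $G'\subset G$, carrying a fraction $t$ of the total length of $G$. For any $j\in G$,

$$\sum_{i\in G'}v_i-t\sum_{i\in G}v_i=\sum_{i\in G}(\mathbf 1_{G'}(i)-t)\,r_i\,\big(u(\theta_i)-u(\theta_j)\big),$$

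and the right side has norm at most $2\sqrt2\,\delta^2$. So every vertex of $Z$, and by convexity every point of $Z$, is within $3\delta^2$ of $Z'$.

Move the short part of an optimal solution to a nearest point of $Z'$. This loses at most $3\delta^2$. Write that point as a combination of the group sums with coefficients in $[0,1]$. Taking a basic solution, at most two coefficients are fractional. Round these independently at random, preserving their expectations. The displacement has mean zero and expected squared norm at most $2\cdot(2\delta)^2/4$. By (2), some rounding loses at most $2\delta^2$ more. □

Replacing each group by its sum gives a normal instance of the same type.

## 4 Thinning a set of feasible points

We now replace a finite set by a small one that nearly preserves the maximum of every function of a given type. The first lemma produces a good substitute for a point $z$ from any location close to a suitable part of its gradient ray.

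**Lemma 3** *Let $f$ be regular on $P$, let $S\subseteq P$ be finite, and let $z\in S$. Suppose that $\|q-z-\tau\nabla f(z)\|\le h$ for some $\tau\in[1/16,1/4]$. Then any point $z'\in S$ nearest to $q$ satisfies $f(z')\ge f(z)-64h^2$.*

**Proof.** Put $g=\nabla f(z)$ and $d=z'-z$. From $\|z'-q\|\le\|z-q\|$ we get

$$\|d\|^2\le2(q-z)\cdot d\le2\tau\,g\cdot d+2h\|d\|.$$

Thus $g\cdot d\ge2\|d\|^2-16h\|d\|$. By (2),

$$f(z')-f(z)\ge\|d\|^2-16h\|d\|\ge-64h^2.\qquad\square$$

The second lemma deals with small gradients. If the direction of monotonicity were fixed, we could essentially keep the highest and lowest points of thin vertical strips. More care is needed because the direction may change inside a strip, and because smoothness is available only on $P$.

**Lemma 4** *Let $k\ge1$ be an integer, let $h>0$ and $R=k^2h$, and let $S\subseteq[-R,R]^2$ be finite. In $O(|S|\log(2k|S|))$ time we can select $O(k^3)$ points of $S$ with the following property. If $f$ has type $3/2$ on a polygon $P\supseteq S$, and $z\in S$ satisfies $|f_X(z)|\le8kh$, then some selected point $z'$ has $f(z')\ge f(z)-16h^2$.*

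**Proof.** Divide the plane into *strips* $[ih/k,(i+1)h/k)\times\mathbb R$, and also into *cells* $[ikh,(i+1)kh)\times[jh,(j+1)h)$, for integers $i,j$. The square $[-R,R]^2$ meets $O(k^3)$ strips and $O(k^3)$ cells. A *box* is a nonempty intersection of a strip and a cell.

Call a point of $S$ *inner* if its cell contains points of $S$ in strips on both sides of its own strip. We select:

- the leftmost and the rightmost point of $S$ in each cell;
- the highest and the lowest point of $S$ in the boxes containing those two points;
- the highest and the lowest inner point in each strip.

Ties are broken arbitrarily. Binary search and sorting give the stated time.

Write $X(y),Y(y)$ for the coordinates of a point $y$. Suppose that $y\in P$ lies in the strip of $z$, and that $t=Y(y)-Y(z)$ satisfies $|t|\le h$. Then $\|y-z\|^2\le2h^2$ and $|f_Y(y)-f_Y(z)|\le3h$. The horizontal term in (2) is at most $8kh\cdot h/k$ in absolute value, so

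$$f(y)\ \ge\ f(z)+f_Y(z)\,t-10h^2\ \ge\ f(z)+f_Y(y)\,t-13h^2.\tag{5}$$

*Case 1: $z$ is not inner.* The highest and the lowest point of its box were selected. One of them has $f_Y(z)t\ge0$, and (5) applies.

From now on $z$ is inner. Let $z^+$ and $z^-$ be the selected highest and lowest inner points of its strip. We use the following observation:

> $(*)$ For every inner point, each vertical line in its strip meets $P$ inside its box.

Indeed, the segment joining the leftmost and rightmost points of its cell lies in both $P$ and the cell, and it crosses the whole strip.

*Case 2: $f_Y\ge0$ on the section through $z^+$, or $f_Y\le0$ on the section through $z^-$.* By symmetry, assume the former. This section reaches the height $Y(z^+)\ge Y(z)$, and by $(*)$ it meets the box of $z$. It therefore contains a point $y$ with

$$Y(z)\le Y(y)\le\min\{Y(z)+h,\,Y(z^+)\}.$$

Monotonicity and (5) give $f(z^+)\ge f(y)\ge f(z)-13h^2$.

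*Case 3: neither alternative of Case 2 holds.* Then $f_Y\le0$ on the section through $z^+$, and $f_Y\ge0$ on the section through $z^-$.

Consider the closed interval between $X(z^-)$ and $X(z^+)$. The abscissas whose sections have $f_Y\ge0$ form a closed subset of it, because $f_Y$ is continuous and the endpoints of a section vary continuously. The same holds for $f_Y\le0$. These two nonempty closed sets cover the interval, so they share a point $\xi$.

On the section $X=\xi$ we have $f_Y=0$, so $f$ equals a constant $c$ there. By $(*)$ and (5),

$$c\ge f(z)-13h^2.$$

By $(*)$ again, this section contains a point $y^+$ in the box of $z^+$. Write $\nabla f(y^+)=(\sigma,0)$.

If $|\sigma|\le kh$, then (2) at $y^+$ gives $f(z^+)\ge c-3h^2$. Otherwise, let $z'$ be the selected rightmost point of the cell of $z^+$ if $\sigma>0$, and the leftmost one if $\sigma<0$. With $s=|X(z')-\xi|\le kh<|\sigma|$, inequality (2) gives

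$$f(z')\ge c+|\sigma|s-s^2-h^2\ge c-h^2.\qquad\square$$

Call an index set $I$ *$R$-narrow* if $\sum_{i\in I}r_i\le R$ and $|\theta_i-\theta_j|\le R$ for all $i,j\in I$. In a normal instance every set is 2-narrow. Our sets $I$ will consist of consecutive indices, so $\sum_{i\in I}v_i$ is available from prefix sums.

**Lemma 5** *Let $I\neq\emptyset$ be $R$-narrow with $R\le2$, let $\emptyset\ne S\subseteq\Delta_I$, and let $\eta>0$ and $\rho\in\{1,3/2,2\}$. Put $H=(1+R/\eta)^\rho\log_2(4/R)$. In $O((|S|+H)\log(|S|+H))$ time we can compute a set $T\subseteq\Delta_I$ of size $O(H)$ such that*

$$\max_Tf\ge\max_Sf-64\eta^2$$

*for every $f$ of type $\rho$ on $\Omega_I$.*

**Proof.** Put $k=\lceil\sqrt{R/\eta}\,\rceil$ and $h=R/k^2\le\eta$, and let

$$\gamma=\begin{cases}1/64&\text{if }\rho=1,\\ kh&\text{if }\rho=3/2,\\ h&\text{if }\rho=2.\end{cases}$$

Fix $i_0\in I$. Take orthonormal coordinates $(\alpha,\beta)$ with the same origin, whose first axis points along $u(\theta_{i_0})$. We use two families of *probes*:

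1. the points of $[-9R,9R]^2$ with one coordinate in $\gamma\mathbb Z$ and the other in $h\mathbb Z$;
2. the points with $\alpha\in h\mathbb Z\cap[-9R,9R]$ and $\beta=\pm2^jR$, for integers $j\ge0$ with $2^jR\le1$.

Their number is $O(k^2(R/\gamma+\log_2(4/R)))=O(H)$.

Let $T$ consist of $0$, the point $\sum_{i\in I}v_i$, and a nearest point of $S$ for each probe. If $\rho=3/2$, add the points selected by Lemma 4, applied in the original coordinates. After $O(|S|\log(2|S|))$ preprocessing, a planar nearest neighbor query takes $O(\log(2|S|))$ time [15]. This proves the size and time bounds.

Let $z$ maximize $f$ on $S$, and let $g=\nabla f(z)$ have coordinates $(g_1,g_2)$ in the new system. The polygon $\Omega_I$ contains $0$ and has diameter at most $R$.

Suppose first that $|g_1|>4R$. Throughout $\Omega_I$, the product $\nabla f\cdot u(\theta_{i_0})$ then has the sign of $g_1$ and absolute value greater than $2R/\sqrt2=\sqrt2R$. Replacing $\theta_{i_0}$ by $\theta_i$, $i\in I$, changes it by at most $\sqrt2R$. So all the products $\nabla f\cdot v_i$ have one sign on $\Omega_I$. The maximum of $f$ on $\Omega_I$ is then attained at $0$ or at $\sum_{i\in I}v_i$, and both lie in $T$.

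Now let $|g_1|\le4R$, and consider the segment

$$J=\{z+\tau g\mid1/16\le\tau\le1/4\}.$$

On $J$ we have $|\alpha|\le2R$. By Lemma 3, it suffices to find a probe within distance $h$ of $J$.

If $|g_2|\ge32R$, then $R\le1/32$. Along $J$, the value $|\beta|$ covers an interval $[\beta_1,\beta_2]$ with $\beta_1\ge R$ and $2\beta_1\le\beta_2\le1$. This interval contains some $2^jR$, so the second family supplies a probe.

If $|g_2|<32R$, then $J\subseteq[-9R,9R]^2$. For $\rho=2$, every point of this square is within $h$ of a probe. For the other types, suppose that $\|g\|\ge8\gamma$. Then one coordinate varies along $J$ by at least $\frac3{16}\cdot8\gamma/\sqrt2>\gamma$. It takes a value in $\gamma\mathbb Z$, so the first family supplies a probe.

For $\rho=1$ we always have $\|g\|\ge1/8=8\gamma$. Only the case $\rho=3/2$ with $\|g\|<8kh$ remains, and Lemma 4 covers it. □

We denote the set $T$ by $\mathrm{Thin}(S,R,\eta)$. Its construction does not involve $f$.

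## 5 Approximating the discrete optimum

Fix $\rho$. We say that $S\subseteq\Delta_I$ has *loss at most $\lambda$ for $I$* if $\max_Sf\ge\max_{\Delta_I}f-\lambda$ for every $f$ of type $\rho$ on $\Omega_I$. Thinning adds at most $64\eta^2$ to the loss. Losses also add under the operation $S+S'=\{y+y'\mid y\in S,\ y'\in S'\}$.

**Lemma 6** *If $S$ and $S'$ have losses at most $\lambda$ and $\lambda'$ for disjoint sets $I$ and $I'$, then $S+S'$ has loss at most $\lambda+\lambda'$ for $I\cup I'$.*

**Proof.** Let $f$ have type $\rho$ on $\Omega_{I\cup I'}$, and let $z\in\Delta_I$ and $z'\in\Delta_{I'}$. The function $f(\cdot+z')$ has type $\rho$ on $\Omega_I$. Hence some $y\in S$ satisfies $f(y+z')\ge f(z+z')-\lambda$. Now apply the hypothesis on $S'$ to $f(y+\cdot)$. □

Let $v_1,\dots,v_m$ be the sorted vectors left after Lemma 2. If $m$ is small, we add them one at a time. Otherwise we combine them along a tree whose nodes are narrow sets. To build the tree, put

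$$t_i=1+\theta_i+\sum_{j<i}\Big(r_j+\frac1m\Big),\qquad E_i=\Big[t_i,\ t_i+r_i+\frac1m\Big].$$

These intervals lie in $[0,4]$ in increasing order and have disjoint interiors.

For an interval $D$ obtained from $[0,4]$ by repeated halving, let $I(D)=\{i\mid E_i\subseteq D\}$. This set is $|D|$-narrow, and it is empty if $|D|\le1/m$. Hence nonempty sets occur on at most $L=\lceil\log_2(4m)\rceil$ levels. If $D'$ and $D''$ are the halves of $D$, then $I(D)$ consists of $I(D')$, $I(D'')$ and at most one further index.

> **Algorithm B**
>
> **Input:** A normal instance of type $\rho$, and $0<\delta\le1/2$.
>
> **Step 1:** Sort the vectors and merge them as in Lemma 2. Sort the resulting vectors $v_1,\dots,v_m$.
>
> **Step 2:** If $m^{1+\rho/2}\le\delta^{-\rho}$, execute Step 2.1. Otherwise execute Step 2.2.
>
> **Step 2.1:** Start with $S=\{0\}$. For $i=1,\dots,m$, replace $S$ by $\mathrm{Thin}(S+\{0,v_i\},\,2,\,\delta/\sqrt m)$.
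>
> **Step 2.2:** Compute $S=S([0,4])$ recursively. If $I(D)=\emptyset$, put $S(D)=\{0\}$. Otherwise form $S(D')+S(D'')$, and add the summand $\{0,v_i\}$ if $I(D)$ has a further index $i$. Obtain $S(D)$ by thinning this set with $R=\min\{|D|,2\}$ and $\eta=\delta\sqrt{|D|/(4L)}$.
>
> **Step 3:** Compute the list $T=\mathrm{Thin}(S,2,\delta)$.
>
> **Output:** A binary vector corresponding to a point of $T$ that maximizes $F$.

Each point carries pointers to the summands from which it was formed, so the output vector is recovered by one backward pass.

**Lemma 7** *Algorithm B returns a $133\delta^2$-optimal vector. The list $T$ has $O(\delta^{-\rho})$ points and is computed without evaluating $F$. The running time is*

$$O(n\log n)+\tilde O\big(\min\{n^{1+\rho/2}\delta^{-\rho},\,\delta^{-2\rho}\}\big),$$

*where $\tilde O$ hides a fixed power of $\log(1/\delta)$.*

**Proof.** In Step 2.1 the numbers $\eta^2$ sum to $\delta^2$. In Step 2.2 they sum to at most $\delta^2/L$ on each level. By Lemmas 5 and 6, the set $S$ has loss at most $64\delta^2$ in either case. Step 1 loses at most $5\delta^2$, and Step 3 at most $64\delta^2$. Lemma 5 with $R=2$ bounds $|T|$.

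We have $m\le\min\{n,5/\delta\}$. Step 2.1 performs $m$ thinnings of sets of size $O((\sqrt m/\delta)^\rho)$. It therefore takes $\tilde O(m^{1+\rho/2}\delta^{-\rho})$ time.

In Step 2.2, a node with $I(D)\ne\emptyset$ has $|D|>\delta/5$, so $\sqrt{|D|}/\delta$ is bounded below by a positive constant. By Lemma 5, the sets stored at this node and at its children have size $\tilde O((\sqrt{|D|}/\delta)^\rho)$. Listing all sums and thinning them takes $\tilde O(|D|^\rho\delta^{-2\rho})$ time. There are $4/|D|$ nodes on the level of $D$, and $\rho\ge1$. Thus each of the $L$ levels takes $\tilde O(\delta^{-2\rho})$ time.

Step 2 chooses the smaller of these two bounds, and Step 3 fits within both. □

**Proof of Theorems 1 and 2.** Rescale as in (3), find $p$ with at most three evaluations, and apply Lemma 1. The objective has now been divided by $128C^2$.

Run Algorithm B with $\delta=1/(131N)$, taking $\rho=3/2$ for Theorem 1 and $\rho=2$ for Theorem 2. In the original units the error is at most

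$$128\cdot133\,C^2\delta^2\le C^2/N^2<\epsilon.$$

Lemma 7 gives the bounds on time and on the number of evaluations. □

## 6 Maximizing a product of two linear functions

We reduce the product to a few instances of type 1. Their objectives will not be fully known, which does no harm because the list $T$ does not depend on the objective.

**Proof of Theorem 3.** If $AB=0$, the problem is linear. Otherwise divide $l_1$ by $2A$ and $l_2$ by $2B$. Then $\sum_{i\ge1} r_i=1$, and the permitted error is at least $1/(4N^2)$. It suffices to achieve error $O(\delta^2)$ with an absolute constant, and then to take $\delta$ to be a small constant multiple of $1/N$.

The gradient of $XY$ is $(Y,X)$, so $p=(b_0,a_0)$ satisfies (4). If $\|p\|>6$, translate $v_0$ to the origin and apply Lemmas 1 and 7 with $\rho=1$.

Let $\|p\|\le6$. Put $U=(l_1+l_2)/2$ and $V=(l_1-l_2)/2$, so that $l_1l_2=U^2-V^2$. In each of $U$ and $V$, the absolute values of the nonconstant coefficients sum to at most $1/2$. Moreover, $|U|,|V|\le5$ on $[0,1]^n$.

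These bounds survive complementing and merging variables. By Lemmas 1 and 2, we may therefore assume $n\le5/\delta$, at a cost of $O(n\log n)$ time and $80\delta^2$ error. Let $U_0,V_0$ be the constant terms after this reduction, and let $\mathbf x^*$ be optimal.

There is a number $\lambda$ with $\delta\le|\lambda|\le5$ and $|\lambda-U(\mathbf x^*)|\le\delta$. Write $\lambda=\kappa\mu$, where $1\le\kappa\le2$ and $\mu=\pm2^j\delta$ for an integer $j\ge0$. Consider the instance

$$X=V-V_0,\qquad Y=\frac{\mu(U-U_0)}5,\qquad f(X,Y)=\frac{10\kappa Y-(X+V_0)^2}{25}.$$

Its vectors have total length at most $1$. On its polygon, $|f_X|\le2/5$ and $2/5\le f_Y\le4/5$. It is therefore normal of type $1$. Furthermore,

$$l_1l_2=25f(X,Y)+(U-\lambda)^2+(2\lambda U_0-\lambda^2).$$

The last term is constant. The middle term is nonnegative, and at $\mathbf x^*$ it is at most $\delta^2$. By Lemma 7, the list $T$ for this instance contains a solution whose product is within $(25\cdot133+1)\delta^2$ of the product at $\mathbf x^*$.

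The list depends on $\mu$ but not on $\kappa$. We compute it for each of the $O(\log(1/\delta))$ possible values of $\mu$. The product $l_1l_2$ at a listed point is found from its coordinates in constant time, and we return the best solution. Lemma 7 with $\rho=1$ gives the running time. □

## 7 Lower bounds

**Proof of Theorem 4.** Let $k\ge2$ be a power of two, and put $v_0=0$. Take the $n=3\log_2k$ vectors

$$2^s(2k,0)\quad(0\le s<\log_2k),\qquad 2^s(1/k,1)\quad(0\le s<2\log_2k).$$

Their subset sums are the $k^3$ points

$$z_{ij}=(2ki+j/k,\ j),\qquad0\le i<k,\quad0\le j<k^2.$$

Any two of these points are at distance at least $1$.

Fix a smooth function $\psi$ of period $2$ with $\psi(t)=-t$ on $[0,1]$, and let

$$F_0(X,Y)=Y+k^2\psi(X/k).$$

Then $F_0(z_{ij})=j-j=0$ for all $i,j$, and $\partial F_0/\partial Y=1$. The second derivatives of $F_0$ are bounded independently of $k$.

Fix also a smooth function $\phi$, supported in the open disc of radius $1/2$ about the origin, with $\phi(0)>0$ and $|\phi_Y|\le1$. Define

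$$F_{ij}(z)=F_0(z)+\phi(z-z_{ij}),\qquad\epsilon=\phi(0)/2.$$

Every $F_{ij}$ is nondecreasing in $Y$ and satisfies (S) with one absolute constant $K$. Its only $\epsilon$-optimal solution is the one giving $z_{ij}$. Since $A+B=\Theta(k^2)$, we have $N=\Theta(k^2)$.

Consider an algorithm that makes at most $q$ evaluations. Fix its random choices and answer its queries according to $F_0$. The supports of the $k^3$ bumps are disjoint, so the queries meet at most $q$ of them. For all the other functions $F_{ij}$ the algorithm runs identically, and its output is correct for at most one of them.

For a uniformly random pair $(i,j)$, the probability of success is thus at most $(q+1)/k^3$. Hence

$$q\ge\tfrac23k^3-1=\Omega(N^{3/2}).$$

If (M) is not required, use instead the vectors $(2^s,0)$ and $(0,2^s)$ for $0\le s<2\log_2k$, together with $F_0=0$. There are now $k^4$ feasible points at mutual distance at least $1$, and still $N=\Theta(k^2)$. The same argument gives $q=\Omega(N^2)$.

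For the last claim we use a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under SETH, for every $\nu>0$ there is $\nu'>0$ such that Subset Sum with $n$ positive integers and target $t$ cannot be solved in time $O(t^{1-\nu}2^{\nu'n})$.

Given positive integers $w_1,\dots,w_n\le t$, put $l_1(\mathbf x)=\sum w_ix_i-t$, $l_2=-l_1$ and $\epsilon=1/2$. The product is $0$ at solutions of the Subset Sum instance and at most $-1$ elsewhere. An $\epsilon$-optimal vector therefore decides the instance. Since $N=O(nt)$, a running time of $n^{O(1)}N^{1-\nu}$ would contradict the quoted theorem. □

The first two constructions have nonnegative rational coefficients, with $A$ and $B$ both of order $k^2$. Rescaling the axes and the objective gives $A=B=K=1$ and $\epsilon=\Theta(k^{-4})$. The unconditional lower bounds therefore hold for predicate selection itself.
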